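# Protecting Treatment Effect Estimates from Biased Prior Studies: The Optimal Diffuse Source

Claude

*Autonomous unpublished manuscript*

**Abstract.** An experimenter who combines prior studies by Bayesian model averaging (BMA) can guard against their biases by adding a diffuse source. We ask which diffuse source is best, and what the protection costs. We require that, whatever the biases, the squared error accumulated over the experiment exceed that of the sample mean by at most $\varepsilon$. In the Gaussian limit experiment we find the unique optimal estimator under this constraint. It is a BMA estimator whose diffuse source solves a fixed-point equation. When a precise study is valid, the total regret relative to trusting it is $\log(\pi e/(2\varepsilon))+o(1)$ for one parameter and $2\log(\frac e4\log\frac1\varepsilon)+o(1)$ for two. For three or more it is bounded, even at $\varepsilon=0$. If the protection must also hold under data-dependent stopping, the cost is $(2+o(1))\log(1/\varepsilon)$ in every dimension, and a flat source attains it.

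## 1 Introduction

An organization that rolls out a program in waves needs an estimate of its effect at every wave. Early estimates rest on little data, so studies of similar programs are valuable. Those studies may not apply to the new population, however, and the organization would like some assurance that consulting them will do no harm.

Finan and Pouzo (2026) treat each study as a Gaussian prior whose precision grows with the experiment, and combine the priors by BMA. They establish an oracle property: unbiased sources eventually receive all the weight. They also establish a robustness property: if a diffuse source is included, the standard convergence rate survives when every study is biased. These results hold the biases fixed, and any diffuse source delivers them. This leaves a design question. Which diffuse source, with what prior weight, protects the experimenter *uniformly* in the biases at the least cost when a study is valid?

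We answer this question for cumulative squared error. Call an estimator's *harm* the largest amount, over all true effects, by which its cumulative error exceeds that of the sample mean. Call its *regret* the amount by which its cumulative error exceeds that of an oracle who rightly trusts the sources. The *price of robustness* is the least regret compatible with harm at most $\varepsilon$.

Our first result solves this problem exactly, over all estimators. The solution is BMA with one added source, which is the limit of an explicit monotone iteration.

Our second result computes the price. It depends on the number $K$ of treatment–covariate cells that share one set of model weights. Our third result shows that the price rises when the sample size can respond to the data, as it does under adaptive assignment. For one sufficiently precise source and $\varepsilon\to0$, the prices are as follows.

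| Cells | Harm at most $\varepsilon$ over the whole experiment | Harm at most $\varepsilon$ under every stopping rule |
|---|---|---|
| $K=1$ | $\log\frac{\pi e}{2\varepsilon}+o(1)$ | $(2+o(1))\log\frac1\varepsilon$ |
| $K=2$ | $2\log\left(\frac e4\log\frac1\varepsilon\right)+o(1)$ | $(2+o(1))\log\frac1\varepsilon$ |
| $K\ge3$ | at most $K+2\log3$, even at $\varepsilon=0$ | $(2+o(1))\log\frac1\varepsilon$ |

None of these prices grows with the precision of the source, whereas the regret from ignoring the source grows without bound.

Cumulative error is the relevant loss when each unit is served using the current estimate. Some aggregation over dates is also necessary. If an estimator's risk stays within a fixed multiple of the sample mean's at every date, its regret is unbounded in the precision of the source (Proposition 3.1).

**Related literature.** Minimizing Bayes risk subject to a bound on maximal risk is the restricted Bayes problem of Hodges and Lehmann (1952), and we adapt their Lagrangian argument. For a normal mean at one sample size, Bickel (1983, 1984) gives approximations, and recent work computes least favorable priors numerically (Armstrong, Kline and Sun, 2024; Koenker and Gu, 2026). We are not aware of an earlier exact solution for cumulative error. The form of ours, a pointwise maximum, recalls the least favorable densities of Huber (1965). Vague mixture components are also used in clinical trials (Schmidli et al., 2014).

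The link between cumulative squared error and logarithmic loss goes back to Duncan (1970). George, Liang and Xu (2006) and Brown, George and Xu (2008) develop it for predictive densities. For $K\ge3$, the superharmonic priors of George (1986), Komaki (2001) and George, Liang and Xu (2006) do no harm. They achieve this by being minimax at every date, so their regret is unbounded. The distinction between $K\le2$ and $K\ge3$ reflects the connection between admissibility and recurrence found by Brown (1971).

Yang (2005) shows that consistent model selection conflicts with minimax rates. Van Erven, Grünwald and de Rooij (2012) show that the conflict can disappear for cumulative risk. The standard mixture argument for logarithmic loss (Cesa-Bianchi and Lugosi, 2006, Chapter 9) bounds the price by $2\log(1/\varepsilon)+O(1)$. We show that this bound is too large by a factor of two for $K=1$ and has the wrong order for $K\ge2$. Under optional stopping it is correct to first order.

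**Roadmap.** Section 2 defines the problem and Section 3 states the main results. Section 4 covers finite horizons and non-Gaussian outcomes. Section 5 discusses implications and limitations. The proofs are in Appendices A and B.

## 2 Setup

We work in the limit experiment in which the sample and the prior precisions grow together. Section 4.2 returns to discrete samples.

**The experiment.** There are $K\ge1$ cells, sampled at a common rate, with mean vector $\theta\in\mathbb R^K$ and unit variances. The case $K=1$ corresponds to the cell-by-cell weights of Finan and Pouzo (2026). The case $K>1$ corresponds to weights shared across arms, as in their regression model.

Evaluation starts after a pilot of $n$ observations per cell. We measure sample size in multiples of $n$ and multiply all means by $\sqrt n$. The experimenter then observes
$$X_t=\theta t+W_t,\qquad t\ge1,$$
where $W$ is a standard Brownian motion. The sample mean is $m_t:=X_t/t$. Under this scaling, a sum of squared errors over units becomes an integral over $t$.

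An *estimator* $\tilde\theta$ is a process that is progressively measurable for the observations and satisfies $\mathbb E_\theta\int_1^T|\tilde\theta_t|^2dt<\infty$ for all $\theta$ and $T$. We write $\phi_v$ for the $\mathcal N(0,vI)$ density. For a prior $p$ we write $p_v:=p*\phi_v$, with $p_0:=p$. Constants $C$ depend only on $K$ unless stated otherwise.

**Prior sources.** Source $s\in\{1,\dots,L\}$ has mean $\zeta_s$, precision $c_s\ge1$ and prior weight $w_s>0$, with $\sum_sw_s=1$. Thus $c_s$ is the size of the study relative to the pilot. Put
$$\mu^s:=\phi_{1/c_s}(\cdot-\zeta_s),\qquad \mu:=\sum_sw_s\mu^s .$$
When $L=1$ we write $c$ and $\zeta$.

**Model averaging.** A prior $p$ is *regular* if it is continuous, bounded, and at least $ae^{-|\theta|^2/a}$ for some $a>0$. It need not be integrable. Its posterior mean is
$$\hat\theta^p_t=m_t+t^{-1}\nabla\log p_{1/t}(m_t).\tag{2.1}$$
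The choice $p\equiv1$ gives the sample mean. The choice $p=\mu+q$ with $q\ge0$ gives the BMA estimator with an added source $q$. The function $q$ specifies both the shape of that source and its prior weight.

**Gain and regret.** The gain of an estimator up to a bounded stopping time $\tau\ge1$ is
$$G_\tau(\theta;\tilde\theta):=\mathbb E_\theta\int_1^\tau\left(|m_t-\theta|^2-|\tilde\theta_t-\theta|^2\right)dt .$$
Its lifetime gain is $G_\infty:=\liminf_{T\to\infty}G_T$. We abbreviate $G^p_\tau(\theta):=G_\tau(\theta;\hat\theta^p)$.

Source $s$ is *valid* if it errs only by its stated sampling error, that is, if $\theta\sim\mu^s$. For $\rho\in\{\mu,\mu^1,\dots,\mu^L\}$, let $\mathbb E_\rho$ denote expectation when $\theta\sim\rho$. The regret is
$$R(\tilde\theta;\rho):=\int_1^\infty\mathbb E_\rho\left[|\tilde\theta_t-\theta|^2-|\hat\theta^\rho_t-\theta|^2\right]dt=\int_1^\infty\mathbb E_\rho|\tilde\theta_t-\hat\theta_t^\rho|^2dt .\tag{2.2}$$
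For example, $R(m;\mu^s)=\int_1^\infty\left(\frac Kt-\frac K{t+c_s}\right)dt=K\log(1+c_s)$. The price of robustness is
$$V(\varepsilon):=\inf\left\{R(\tilde\theta;\mu):\ G_\infty(\theta;\tilde\theta)\ge-\varepsilon\text{ for all }\theta\in\mathbb R^K\right\}.\tag{2.3}$$

## 3 Theoretical Results

We first explain why the guarantee is cumulative and compute the gain of a BMA estimator. We then solve problem (2.3) and evaluate its solution. The following condition is maintained throughout.

**Assumption 3.1.** Either $\varepsilon\in(0,1]$, or $\varepsilon=0$ and $K\ge3$.

### 3.1 Gains and External Validity

The first result applies the constrained risk argument of Brown and Low (1996).

**Proposition 3.1.** *If $\mathbb E_\theta|\tilde\theta_t-\theta|^2\le B/t$ for all $\theta$ and $t$, then $R(\tilde\theta;\mu^s)\ge Be^{-4B}\log c_s-K$.*

*Proof.* See Appendix B.1.

Bounded regret therefore requires accepting large relative errors at some dates, for some biases. The next identity determines whether gains at other dates pay for them. For deterministic horizons it follows from equation (25) of George, Liang and Xu (2006). Define
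$$\mathcal Gp:=\exp(\phi_1*\log p_1).$$
This is the geometric mean, under $\theta$, of the marginal likelihood of the pilot.

**Proposition 3.2.** *For every regular $p$ and bounded stopping time $\tau$,*
$$G^p_\tau(\theta)=2\,\mathbb E_\theta\log\frac{p_{1/\tau}(m_\tau)}{p_1(m_1)},\qquad G^p_\infty(\theta)=\lim_{T\to\infty}G_T^p(\theta)=2\log\frac{p(\theta)}{\mathcal Gp(\theta)} .\tag{3.1}$$
*Moreover,*
$$R(\hat\theta^p;\rho)=2\int\rho\log\frac\rho p+2\int\rho_1\log\frac{p_1}{\rho_1}.\tag{3.2}$$
*Replacing the subscript $1$ by $1/t$ in (3.2) gives the regret accumulated after date $t$.*

*Proof.* See Appendix B.2.

This identity expresses the external-validity index of Finan and Pouzo (2026) in units of estimation error. For bias $b$ and effective precision $\nu$, their index is $E(b^2,\nu)=-\nu b^2+\log\nu$. At date $t$ the effective precision is $ct/(c+t)$. When $K=L=1$, (3.1) gives
$$G^\mu_\infty(\zeta+b)=E(b^2,c)-E\Big(b^2,\frac c{1+c}\Big)+\frac c{1+c}.$$
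Up to a term smaller than one, the total error saved by a source equals the change in its index over the experiment.

This gain tends to $-\infty$ as $|b|\to\infty$. A diffuse source with fixed precision and fixed prior weight has height $O(n^{-K/2})$ in our units, so it vanishes in the limit and cannot keep the harm bounded. The weight of the diffuse source must be chosen deliberately.

### 3.2 The Optimal Diffuse Source

By (3.1), BMA satisfies the constraint in (2.3) exactly when $p\ge e^{-\varepsilon/2}\mathcal Gp$. This suggests starting from the sources and adding prior mass wherever the inequality fails:
$$p^{(0)}:=\mu,\qquad p^{(j+1)}:=\max\left\{\mu,\ e^{-\varepsilon/2}\mathcal Gp^{(j)}\right\}.$$

**Theorem 1.** *The sequence $p^{(j)}$ increases to a regular prior $p^*$, which is integrable if $\varepsilon>0$. The following hold:*

1. *The prior solves*
$$p^*=\max\left\{\mu,\ e^{-\varepsilon/2}\mathcal Gp^*\right\},\tag{3.3}$$
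*and its lifetime gain is $G_\infty^{p^*}=\max\{2\log(\mu/\mathcal Gp^*),-\varepsilon\}$.*

2. *The BMA estimator $\hat\theta^{p^*}$ attains $V(\varepsilon)$. Up to null sets, it is the only estimator that does.*

*Proof.* See Appendix B.3.

The optimal diffuse source is $q^*:=p^*-\mu$. It puts mass only on effects at which the tolerance $\varepsilon$ is used up. Each step of the iteration requires two Gaussian convolutions. The competitors in part 2 need not be Bayesian and may depend on the entire path of the data, so the theorem also justifies the use of model averaging.

### 3.3 The Price of Robustness

The price is governed by
$$g(\varepsilon):=\frac14\int_0^\infty\frac{e^{-\varepsilon v/8}}{(2\pi(2+v))^{K/2}}\,dv=\frac2{(2\pi)^K}\int_{\mathbb R^K}\frac{e^{-|\xi|^2}}{\varepsilon+4|\xi|^2}\,d\xi .\tag{3.4}$$
This is a smoothed Green function of Brownian motion killed at rate $\varepsilon/8$. As $\varepsilon\to0$,
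$$g(\varepsilon)\sim\frac1{2\sqrt\varepsilon}\ \ (K=1),\qquad g(\varepsilon)\sim\frac{\log(1/\varepsilon)}{8\pi}\ \ (K=2),\qquad g(\varepsilon)\uparrow\frac{(4\pi)^{-K/2}}{K-2}\ \ (K\ge3).$$

**Theorem 2.** *The following hold:*

1. *For every source $s$, whatever the means and precisions of the others,*
$$R(\hat\theta^{p^*};\mu^s)\le2\log\frac1{w_s}+K+2\log\left(2+[2\pi(1+1/c_s)]^{K/2}g(\varepsilon)\right).$$

2. *If $L=1$, then $\left|V(\varepsilon)-\min\{K\log c,\ 2\log g(\varepsilon)\}\right|\le C$.*

3. *If $L=1$, $K\le2$, $\varepsilon\to0$ and $c^{K/2}/g(\varepsilon)\to\infty$, then*
$$V(\varepsilon)=\begin{cases}\log\dfrac{\pi e}{2\varepsilon}+o(1),&K=1,\\[2mm] 2\log\left(\dfrac e4\log\dfrac1\varepsilon\right)+o(1),&K=2.\end{cases}$$

*Proof.* See Appendix B.4.

**Remarks.** Take $K\ge3$, $\varepsilon=0$ and equal weights. The lifetime error of the estimator then never exceeds that of the sample mean. If any one of the sources is valid, part 1 bounds its regret by $K+2\log(3L)$, however precise that source is. The sample mean has regret $K\log(1+c_s)$. By Proposition 3.1, James–Stein shrinkage toward the source also has regret of order at least $\log c_s$.

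The price is paid early. For $L=1$, Appendix B.4 shows that the regret accumulated after date $t$ is at most
$$2\sqrt{1+g(\varepsilon)}\ \left[8\pi\left(\frac1t+\frac1c\right)\right]^{K/4}.\tag{3.5}$$
Let $c\to\infty$ and $\varepsilon\to0$ with $g(\varepsilon)=o(c^{K/2})$. The harm then vanishes uniformly in the bias. So does the regret from the time the experiment reaches any fixed fraction of the size of the source. In this sense the oracle and robustness properties hold together.

### 3.4 Adaptive Experiments

Under adaptive assignment, the number of units that a treatment receives depends on its outcomes. An estimator may then incur a loss and be stopped before it earns the offsetting gain. Let $V^{\rm stop}(\varepsilon)$ be the infimum of $R(\tilde\theta;\mu)$ subject to $G_\tau(\theta;\tilde\theta)\ge-\varepsilon$ for all $\theta$ and all bounded stopping times $\tau$.

**Theorem 3.** *Let $\varepsilon>0$. For every $K\ge1$, the following hold:*

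1. *The prior $p^\flat:=\mu+1/\varepsilon$ satisfies $G^{p^\flat}_\tau(\theta)\ge-\varepsilon$ for all $\theta$ and all bounded stopping times $\tau$. For every $s$,*
$$R(\hat\theta^{p^\flat};\mu^s)\le2\log\frac1{w_s}+2\log\frac1\varepsilon+C .$$

2. *If $L=1$ and $\varepsilon\le e^{-K}$, then*
$$V^{\rm stop}(\varepsilon)\ge\min\left\{K\log c,\ 2\log\frac1\varepsilon-K\log\log\frac1\varepsilon\right\}-C .$$

*Proof.* See Appendix B.5.

For one source with $c\ge\varepsilon^{-2/K}$, the price is therefore $(2+o(1))\log(1/\varepsilon)$. Optional stopping doubles the price for one cell and removes the first-order advantage of sharing weights across cells.

The lower bound uses a single interim look. The experiment stops if the pilot mean is more than $2\sqrt{\log(1/\varepsilon)}$ standard errors from the source, and otherwise runs to a fixed horizon.

## 4 Extensions

We now extend the guarantee of Section 3.3 to every fixed horizon, and then carry the guarantees over to discrete samples.

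### 4.1 Every fixed horizon

Problem (2.3) constrains only the lifetime gain. Constraining the gain at every deterministic horizon changes the bounds of Theorem 2 by at most a constant. An explicit diffuse source suffices, made of copies of the studies with inflated variances.

**Proposition 4.1.** *There is a constant $B$, depending only on $K$, such that*
$$p^\dagger:=\mu+B\int_0^\infty e^{-\varepsilon r/4}\mu_{3+r}\,dr$$
*satisfies $G_T^{p^\dagger}(\theta)\ge-\varepsilon$ for all $\theta$ and all deterministic $T\ge1$. For every $s$,*
$$R(\hat\theta^{p^\dagger};\mu^s)\le2\log\frac1{w_s}+2\log g(\varepsilon)+C .$$

*Proof.* See Appendix B.6.

Averaging over $T$ gives the same guarantee under any discount function that decreases from one to zero. The higher price in Theorem 3 is thus caused by the dependence of the horizon on the data.

### 4.2 Discrete samples and non-Gaussian outcomes

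Let $Y_1,Y_2,\dots$ be IID with mean $\vartheta\in\mathbb R^K$ and identity covariance. No higher moments are required. Let $(\mathcal F_k)$ be a filtration such that $Y_k$ is $\mathcal F_k$-measurable and $Y_{k+1}$ is independent of $\mathcal F_k$. A study with mean $\zeta$ and size $\nu\ge n$ enters $\mu$ with mean $\sqrt n\zeta$ and precision $\nu/n$. In the original units, (2.1) and its gain become
$$\hat\vartheta_k:=\bar Y_k+\frac{\sqrt n}k\nabla\log p_{n/k}(\sqrt n\bar Y_k),\qquad \Gamma_N:=\mathbb E\sum_{k=n}^{N-1}\left(|\bar Y_k-\vartheta|^2-|\hat\vartheta_k-\vartheta|^2\right).$$

**Proposition 4.2.** *Fix $\varepsilon>0$, $T>1$ and the law of $Y_1-\vartheta$. As $n\to\infty$, the following hold uniformly in $\vartheta$ and in the sources:*

1. *For $p\in\{p^*,p^\dagger,p^\flat\}$, we have $\Gamma_{\lfloor nT\rfloor}=G_T^p(\sqrt n\vartheta)+o(1)$. Moreover, $G^{p^*}_T\ge-\varepsilon-2K/T$.*

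2. *For $p=p^\flat$, we have $\Gamma_N\ge-\varepsilon-o(1)$ uniformly over stopping times $N$ with $n\le N\le nT$.*

*Proof.* See Appendix B.7.

With $K=1$, part 2 covers every policy rule allowed by Finan and Pouzo (2026). Let $Y_k$ be the $k$th outcome in a given cell. Let $\mathcal F_k$ contain everything known once unit $k+1$ has been assigned to that cell, before its outcome is seen. The number of units assigned to the cell by a given calendar date, truncated to $[n,\lfloor nT\rfloor]$, is then a stopping time.

## 5 Concluding Remarks

For cumulative error, adding a diffuse source to BMA is the optimal way to guard against biased studies, provided that the source solves (3.3). The cost of this protection depends on the design. When the horizon does not depend on the data and at least three cells share the weights, complete protection has a bounded cost. When the horizon is adaptive, a flat source with weight proportional to $1/\varepsilon$ is optimal to first order.

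Our results assume a known outcome variance, and the optimality statements concern the limit experiment. The two bounds in Theorem 3 differ by $K\log\log(1/\varepsilon)+O(1)$, and we have not determined the second-order term.

## References

Armstrong, T. B., P. Kline and L. Sun (2024). Adapting to misspecification. arXiv:2305.14265.

Barron, A. R. (1986). Entropy and the central limit theorem. *Ann. Probab.* 14, 336–342.

Barron, A. R. and N. Hengartner (1998). Information theory and superefficiency. *Ann. Statist.* 26, 1800–1825.

Bickel, P. J. (1983). Minimax estimation of the mean of a normal distribution subject to doing well at a point. In *Recent Advances in Statistics*, 511–528. Academic Press.

Bickel, P. J. (1984). Parametric robustness: small biases can be worthwhile. *Ann. Statist.* 12, 864–879.

Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.* 42, 855–903.

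Brown, L. D., E. I. George and X. Xu (2008). Admissible predictive density estimation. *Ann. Statist.* 36, 1156–1170.

Brown, L. D. and M. G. Low (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* 24, 2524–2535.

Cesa-Bianchi, N. and G. Lugosi (2006). *Prediction, Learning, and Games*. Cambridge University Press.

Chen, L. H. Y. (1982). An inequality for the multivariate normal distribution. *J. Multivariate Anal.* 12, 306–315.

Duncan, T. E. (1970). On the calculation of mutual information. *SIAM J. Appl. Math.* 19, 215–220.

Finan, F. and D. Pouzo (2026). Learning about treatment effects with prior studies: a Bayesian model averaging approach. arXiv:2601.09888.

George, E. I. (1986). Minimax multiple shrinkage estimation. *Ann. Statist.* 14, 188–205.

George, E. I., F. Liang and X. Xu (2006). Improved minimax predictive densities under Kullback–Leibler loss. *Ann. Statist.* 34, 78–91.

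Hodges, J. L. and E. L. Lehmann (1952). The use of previous experience in reaching statistical decisions. *Ann. Math. Statist.* 23, 396–407.

Huber, P. J. (1965). A robust version of the probability ratio test. *Ann. Math. Statist.* 36, 1753–1758.

Koenker, R. and J. Gu (2026). Robustifying empirical Bayes. arXiv:2603.00704.

Komaki, F. (2001). A shrinkage predictive distribution for multivariate normal observables. *Biometrika* 88, 859–864.

Schmidli, H., S. Gsteiger, S. Roychoudhury, A. O'Hagan, D. Spiegelhalter and B. Neuenschwander (2014). Robust meta-analytic-predictive priors in clinical trials with historical control information. *Biometrics* 70, 1023–1032.

Stam, A. J. (1959). Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control* 2, 101–112.

van Erven, T., P. Grünwald and S. de Rooij (2012). Catching up faster by switching sooner. *J. R. Stat. Soc. B* 74, 361–417.

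Yang, Y. (2005). Can the strengths of AIC and BIC be shared? *Biometrika* 92, 937–950.

# Supplemental Material

## A Auxiliary Lemmas

We use two published results. For a bounded $q\ge0$ with $\int(1+|\theta|^2)q<\infty$, define
$$I(q):=4\int|\nabla\sqrt q|^2,\qquad \mathcal H(q):=2\int q\log q-2\int q_1\log q_1 .$$
De Bruijn's identity states that $\mathcal H(q)=\int_0^1I(q_v)\,dv$, and $I(q_v)$ is nonincreasing in $v\ge0$ (Stam, 1959; Barron, 1986). Both sides are homogeneous in $q$, so no normalization is needed. Hence
$$I(q_1)\le\mathcal H(q)\le I(q).\tag{A.1}$$
The Gaussian Poincaré inequality states that $\operatorname{Var}u(Z)\le\sigma^2\mathbb E|\nabla u(Z)|^2$ for $Z\sim\mathcal N(x,\sigma^2I)$ and smooth $u$ (Chen, 1982).

We also use the elementary facts $\log(1+x)\le\min\{x,\sqrt x\}$ for $x\ge0$ and $\int\sqrt{\phi_v}=(8\pi v)^{K/4}$.

**Lemma A.1.** *If $p$ is regular, there is a constant $C_p$ such that $|\log p_v(x)|+v|\nabla\log p_v(x)|^2\le C_p(1+|x|^2)$ for all $x$ and $v\in(0,1]$.*

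*Proof.* Jensen's inequality gives $\phi_v*\log p\le\log p_v\le\log\|p\|_\infty$, which bounds the first term. Put $\beta=\nabla\log p_v(x)$. The probability density $p(\theta)\phi_v(\theta-x)/p_v(x)$ has mean $x+v\beta$. Jensen's inequality applied to $e^{\beta\cdot(\theta-x)}$ gives $e^{v|\beta|^2}\le e^{v|\beta|^2/2}\|p\|_\infty/p_v(x)$, which bounds the second term. ∎

The next lemma is a continuous-time version of a Kraft-type argument used in the study of superefficiency (Barron and Hengartner, 1998).

**Lemma A.2.** *Let $p$ be regular, let $\tilde\theta$ be an estimator, and put $D=\tilde\theta-\hat\theta^p$. Define*
$$\Lambda_T:=\exp\left\{\int_1^TD_t\cdot(dX_t-\hat\theta^p_t\,dt)-\frac12\int_1^T|D_t|^2dt\right\}.$$
*For a Borel set $A$, let $\tau=T$ if $m_1\in A$ and $\tau=1$ otherwise. Then*
$$2\,\mathbb E_\theta[1_A(m_1)\log\Lambda_T]=G_\tau(\theta;\tilde\theta)-G^p_\tau(\theta),\qquad\int\mathbb E_\theta[1_A(m_1)\Lambda_T]\,p(\theta)\,d\theta\le\int_Ap_1 .$$

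*Proof.* Substituting $dX_t=\theta\,dt+dW_t$ gives
$$2\log\Lambda_T=2\int_1^TD_t\cdot dW_t+\int_1^T\left(|\hat\theta^p_t-\theta|^2-|\tilde\theta_t-\theta|^2\right)dt .$$
The stochastic integral is square integrable, by Lemma A.1 and the definition of an estimator. It has mean zero given $m_1$, which proves the equality.

For the inequality, fix $m_1=x$ and draw $\theta$ from the probability density $p(\theta)\phi_1(x-\theta)/p_1(x)$. Under this law, $\hat\theta^p_t$ is the conditional mean of the drift. By Lévy's characterization, $X_t-x-\int_1^t\hat\theta_r^p\,dr$ is a Brownian motion in the observation filtration. Thus $\Lambda$ is a nonnegative local martingale, and its mean is at most one. Multiply by $p_1(x)$ and integrate over $A$. ∎

**Lemma A.3.** *Let $p=\mu+q$ be regular, with $q\ge0$ and $\int(1+|\theta|^2)q<\infty$. Then*
$$V(\varepsilon)\ge R(\hat\theta^p;\mu)-\int(\varepsilon+G^p_\infty)\,q,\tag{A.2}$$
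$$\int G_\infty^p\,q=\mathcal H(q)+2\int q\log\Big(1+\frac\mu q\Big)-2\int q_1\log\Big(1+\frac{\mu_1}{q_1}\Big).\tag{A.3}$$

*Proof.* Let $\tilde\theta$ be feasible in (2.3), and put $J_T=G_T(\cdot\,;\tilde\theta)-G^p_T$. Lemma A.2 with $A=\mathbb R^K$ and Jensen's inequality give $\int e^{J_T/2}(\mu+q)\le1+\int q$. Since $e^x\ge1+x$,
$$\frac12\int J_T\,\mu\le\int q-\int e^{J_T/2}q .$$
As $T\to\infty$, we have $\int J_T\mu\to R(\hat\theta^p;\mu)-R(\tilde\theta;\mu)$. By feasibility and Proposition 3.2, $\liminf_TJ_T\ge-\varepsilon-G^p_\infty$ pointwise. Fatou's lemma and $e^x\ge1+x$ then give
$$\liminf_T\int e^{J_T/2}q\ge\int q-\frac12\int(\varepsilon+G_\infty^p)\,q .$$
This proves (A.2). By (3.1) and Fubini's theorem, $\int G^p_\infty q=2\int q\log p-2\int q_1\log p_1$, which is (A.3). ∎

**Lemma A.4.** *If $p\ge\mu$ is regular and $\sigma^2=1+1/c_s$, then*
$$R(\hat\theta^p;\mu^s)\le2\log\frac1{w_s}+K\log(2\pi e\sigma^2)+2\log\int\mu_1^s\,p_1 .$$

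*Proof.* In (3.2), use $\mu^s/p\le1/w_s$, the identity $-2\int\mu_1^s\log\mu_1^s=K\log(2\pi e\sigma^2)$, and Jensen's inequality. ∎

## B Proofs

### B.1 Proof of Proposition 3.1

Fix $\theta$ and $t$, and choose $\theta'$ with $|\theta'-\theta|=2\sqrt{B/t}$. Under $\theta$, the likelihood ratio of $\theta'$ to $\theta$ at date $t$ has second moment $e^{4B}$. By the triangle and Cauchy–Schwarz inequalities,
$$2\sqrt{B/t}\le\mathbb E_{\theta'}|\tilde\theta_t-\theta'|+\mathbb E_{\theta'}|\tilde\theta_t-\theta|\le\sqrt{B/t}+\left(e^{4B}\,\mathbb E_\theta|\tilde\theta_t-\theta|^2\right)^{1/2}.$$
The risk is therefore at least $Be^{-4B}/t$ at every $\theta$. The oracle's Bayes risk is $K/(t+c_s)$. The integrand of (2.2) is nonnegative, so integrating over $[1,c_s]$ proves the claim. ∎

### B.2 Proof of Proposition 3.2

Let $F(t,x)=2\log p_{1/t}(x)$ and $b(t,x)=t^{-1}\nabla\log p_{1/t}(x)$. The heat equation $\partial_vp_v=\frac12\Delta p_v$ gives $\partial_tF+\Delta F/(2t^2)=-|b|^2$. Therefore
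$$\partial_tF-\frac{(x-\theta)\cdot\nabla F}t+\frac{\Delta F}{2t^2}=|x-\theta|^2-|x+b-\theta|^2 .\tag{B.1}$$
Since $dm_t=t^{-1}(\theta-m_t)\,dt+t^{-1}dW_t$, the left side is the drift of $F(t,m_t)$. By Lemma A.1, the martingale part is square integrable on bounded intervals. Optional sampling gives the first identity in (3.1).

Write $m_T=\theta+Z/\sqrt T$ with $Z$ standard normal. Because $p$ is bounded and continuous, $p_{1/T}(\theta+Z/\sqrt T)\to p(\theta)$. Lemma A.1 and dominated convergence give the second identity.

Lemma A.1 also bounds $|G^p_T(\theta)|$ by a multiple of $1+|\theta|^2$, uniformly in $T$. Hence $R(\hat\theta^p;\rho)=\int(G^\rho_\infty-G^p_\infty)\rho$, which is (3.2). Starting the argument at date $t$ proves the last assertion. ∎

### B.3 Proof of Theorem 1

**Step 1: Existence.** The operator $\mathcal G$ is monotone, so $p^{(j)}$ is increasing. By Jensen's inequality, $\mathcal Gp\le p_2$. Put $\bar p=\sum_{j\ge0}e^{-j\varepsilon/2}\mu_{2j}$, so that $\bar p=\mu+e^{-\varepsilon/2}\bar p_2$. Induction gives $p^{(j)}\le\bar p$.

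Since $\mu_{2j}\le(4\pi j)^{-K/2}$ for $j\ge1$, Assumption 3.1 implies that $\bar p$ is bounded. If $\varepsilon>0$, then also $\int(1+|\theta|^2)\bar p<\infty$. The limit $p^*$ lies between $\mu$ and $\bar p$, and solves (3.3) by dominated convergence. The function $\log p_1^*$ grows at most quadratically, so $\mathcal Gp^*$ is continuous and $p^*$ is regular. Part 1 now follows from (3.1).

**Step 2: Optimality for $\varepsilon>0$.** By part 1, $\hat\theta^{p^*}$ is feasible, and $G^{p^*}_\infty=-\varepsilon$ wherever $q^*>0$. The integral in (A.2) therefore vanishes for $q=q^*$. Thus $V(\varepsilon)=R(\hat\theta^{p^*};\mu)$.

**Step 3: Optimality for $\varepsilon=0$.** By induction, each iterate $p^{(j)}$ increases, as $\varepsilon\downarrow0$, to the corresponding iterate for $\varepsilon=0$. Increasing limits commute, so the same is true of $p^*$. By (3.2), dominated convergence and Step 2, $V(\varepsilon)$ converges to the regret of the estimator for $\varepsilon=0$. That estimator is feasible and $V(0)\ge V(\varepsilon)$, so it is optimal.

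**Step 4: Uniqueness.** Each $G_T$ is concave in the estimator and $\liminf$ is superadditive, so the feasible set is convex. By (2.2), the objective is a squared Hilbert-space distance, and its minimum is finite. The minimizer is therefore unique. ∎

### B.4 Proof of Theorem 2

We may take $\varepsilon>0$, since the case $\varepsilon=0$ follows from the limit in Step 3 above. Write $g=g(\varepsilon)$, and note that $g\ge g(1)>0$.

**Step 1: An energy bound.** Let $q=q^*$. Since $G^{p^*}_\infty=-\varepsilon$ wherever $q>0$, (A.3) and (A.1) give
$$-\varepsilon\int q\ge\mathcal H(q)-2\int\mu_1\ge I(q_1)-2 .$$
Thus $u=\sqrt{q_1}$ satisfies $4\int|\nabla u|^2+\varepsilon\int u^2\le2$.

**Step 2: Upper bounds.** Let $Z\sim\mathcal N(x,\sigma^2I)$ with $\sigma^2\in[1,2]$. By Plancherel's identity, the Cauchy–Schwarz inequality and (3.4),
$$(\mathbb Eu(Z))^2\le\left(4\int|\nabla u|^2+\varepsilon\int u^2\right)\frac1{(2\pi)^K}\int\frac{e^{-|\xi|^2}}{\varepsilon+4|\xi|^2}\,d\xi\le g .$$
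The density of $Z$ is at most $(2\pi\sigma^2)^{-K/2}$. This number bounds $\mathbb E\mu_1(Z)$. It also bounds $\operatorname{Var}u(Z)$, by the Poincaré inequality and $\sigma^2\int|\nabla u|^2\le1$. Since $p_1^*=\mu_1+u^2$,
$$\mathbb Ep_1^*(Z)\le g+2(2\pi\sigma^2)^{-K/2}.\tag{B.2}$$
Lemma A.4 now gives part 1 and the upper bound in part 3. The sample mean is feasible and has regret $K\log(1+c)$, so the upper bound in part 2 follows as well.

Taking $\sigma=1$ in (B.2) gives $q^*\le\mathcal Gp^*\le p^*_2\le1+g$. For $L=1$ and $v=1/t$, Proposition 3.2 bounds the regret after date $t$ by $2\int\mu_v\log(1+q^*_v/\mu_v)\le2\int\sqrt{\mu_vq^*_v}$. This proves (3.5).

**Step 3: A trial source.** Let $L=1$ and translate so that $\zeta=0$. Now define
$$u:=\frac14\int_0^\infty e^{-\varepsilon v/8}\phi_{1+v}\,dv,\qquad q:=\lambda u^2/g,\qquad\lambda\in(0,1].$$
The Fourier transform of $u$ is $2e^{-|\xi|^2/2}/(\varepsilon+4|\xi|^2)$. Hence $4\int|\nabla u|^2+\varepsilon\int u^2=2g$, and (A.1) gives
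$$\mathcal H(q)+\varepsilon\int q\le2 .\tag{B.3}$$

Comparison with (3.4) shows that $g\le u(0)\le2^{K/2}g$. Let $S\ge0$ have density proportional to $e^{-\varepsilon v/8}\phi_{1+v}(0)$, and put $\delta=\mathbb E[1/(1+S)]$. Since $(1+v)^{-1-K/2}$ is integrable, $\delta\le\min\{1,C/g\}$. Jensen's inequality gives
$$u(x)/u(0)=\mathbb Ee^{-|x|^2/(2(1+S))}\ge e^{-\delta|x|^2/2}.$$
It follows, using Jensen's inequality again for $q_1$, that
$$q\le2^K\lambda g,\qquad\log q_1(x)\ge\log(\lambda g)-\delta(|x|^2+K).\tag{B.4}$$

**Step 4: Lower bounds.** The function $q$ satisfies the hypotheses of Lemma A.3. Insert (3.2), (A.3) and (B.3) into (A.2). Each of $\int\mu\log(1+q/\mu)$ and $\int q\log(1+\mu/q)$ is at most $\int\sqrt{\mu q}$. Therefore
$$V(\varepsilon)\ge2\int\mu_1\log\frac{q_1}{\mu_1}-4\int\sqrt{\mu q}-2\kappa,\qquad\kappa:=1-\int q_1\log\Big(1+\frac{\mu_1}{q_1}\Big)\in[0,1].$$
By (B.4) and $\int|x|^2\mu_1\le2K$,
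$$V(\varepsilon)\ge K\log(2\pi e)+2\log(\lambda g)-6K\delta-C\sqrt{\lambda g\,c^{-K/2}}-2\kappa .$$
The choice $\lambda=\min\{1,c^{K/2}/g\}$ proves part 2.

For part 3, take $\lambda=1$. Then $g\to\infty$, $c\to\infty$ and $\delta\to0$. Pointwise, $q_1\to\infty$ and $\mu_1\to\phi_1$, so $\kappa\to0$ by Fatou's lemma. Together with Step 2, this gives $V(\varepsilon)=K\log(2\pi e)+2\log g+o(1)$. Substituting the asymptotics of $g$ completes the proof. ∎

### B.5 Proof of Theorem 3

(1) Since $\mu_1\le1/2$, we have $p^\flat_1\le1/\varepsilon+1/2$, while $p^\flat_v\ge1/\varepsilon$ for all $v$. By (3.1), $G_\tau^{p^\flat}\ge-2\log(1+\varepsilon/2)\ge-\varepsilon$. Lemma A.4 gives the regret bound.

(2) Translate so that $\zeta=0$. Put $\ell=\log(1/\varepsilon)\ge K$, and let $A$ be the ball of radius $2\sqrt\ell$ about zero. Let $a=\mathbb P_\mu(m_1\in A)$. By Markov's inequality, $1-a\le K/(2\ell)\le1/2$.

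Take a feasible $\tilde\theta$ and apply Lemma A.2 with $p\equiv1$, for which $G^p_\tau=0$. Define
$$\psi(\theta):=\mathbb E_\theta[1_A(m_1)(\Lambda_T-1)].$$
Because $\int\mathbb P_\theta(m_1\in A)\,d\theta$ is the volume of $A$, the lemma gives $\int\psi\le0$. Since $x-1\ge\log x$, feasibility gives $\psi\ge-\varepsilon/2$. Since $\Lambda_T\ge0$, for $|\theta|\ge4\sqrt\ell$ we also have
$$-\psi(\theta)\le\mathbb P_\theta(m_1\in A)\le e^{-|\theta|^2/8}\le\varepsilon e^{-|\theta|^2/16}.$$
Consequently the positive and negative parts of $\psi$ satisfy $\int\psi^+\le\int\psi^-\le\eta$, where $\eta:=C\varepsilon\ell^{K/2}$.

As $\mu\le c^{K/2}$, we obtain $\mathbb E_\mu[1_A(m_1)\Lambda_T]\le a+c^{K/2}\eta$. Jensen's inequality conditional on $m_1\in A$ yields
$$\int G_\tau(\theta;\tilde\theta)\,\mu(\theta)\,d\theta\le2a\log(1+2c^{K/2}\eta).\tag{B.5}$$

We next evaluate the oracle under the same stopping rule. By (3.1) and dominated convergence, as $T\to\infty$,
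$$\int G^\mu_\tau\,\mu\ \to\ \mathbb E_\mu\left[1_A(m_1)\left(K\log(1+c)-c|\theta|^2+\frac{c|m_1|^2}{1+c}\right)\right]\ge a(K\log c-K).$$
The inequality uses $\theta\mid m_1\sim\mathcal N\big(m_1/(1+c),\,I/(1+c)\big)$.

The difference between the two average gains is $\mathbb E_\mu\int_1^\tau|\tilde\theta_t-\hat\theta^\mu_t|^2dt$, which is at most $R(\tilde\theta;\mu)$. Combining this with (B.5),
$$R(\tilde\theta;\mu)\ge a\left[-K-2\log(c^{-K/2}+2\eta)\right]\ge a(M-C),$$
where $M=\min\{K\log c,\ 2\ell-K\log\ell\}$. Finally, $M\le2\ell$ implies $aM\ge M-K$. ∎

### B.6 Proof of Proposition 4.1

Write $p=p^\dagger=\mu+B\omega$, where $\omega=\int_0^\infty e^{-\varepsilon r/4}\mu_{3+r}\,dr$. By (3.4), $\omega\le4g(\varepsilon)$. Thus $p$ is regular and $p_1\le1+4Bg(\varepsilon)$. Lemma A.4 gives the regret bound.

Fix $T$, and put $v=1/T$ and $h=2-2v$. Since $\phi_r\ge(3/5)^{K/2}\phi_3$ for $r\in[3,5]$,
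$$\omega_v-e^{-\varepsilon/2}\omega_{2-v}\ge\omega_v-e^{-\varepsilon h/4}\omega_{v+h}=\int_0^he^{-\varepsilon r/4}\mu_{3+v+r}\,dr\ge e^{-1/2}(3/5)^{K/2}h\,\mu_3 .$$
We also have $\phi_{2-v}-\phi_v\le Ch\phi_3$. For $v\le1/2$, this holds because $h\ge1$ and $\phi_{2-v}\le3^{K/2}\phi_3$. For $v\ge1/2$, it holds because $|\partial_r\phi_r|\le C\phi_3$ on $[1/2,3/2]$. Convolving with $\mu$ gives
$$\mu_v-e^{-\varepsilon/2}\mu_{2-v}\ge-Ch\,\mu_3 .$$
For $B$ large enough, the two displays imply $p_{2-v}\le e^{\varepsilon/2}p_v$.

Given $m_T$, the pilot mean $m_1$ is distributed as $\mathcal N(m_T,(1-v)I)$. By Jensen's inequality,
$$\mathbb E_\theta[\log p_1(m_1)\mid m_T]\le\log p_{2-v}(m_T)\le\log p_v(m_T)+\varepsilon/2 .$$
Now (3.1) gives $G^p_T\ge-\varepsilon$. ∎

### B.7 Proof of Proposition 4.2

In this proof, constants may depend on $K$ and $T$, but not on the sources or on $\vartheta$.

**Step 1: Regularity of $p^*$.** Let $f=\log p^*_1$ and $\beta=\nabla f(x)$. The function $f+|\cdot|^2/2$ is a log-Laplace transform, hence convex. Thus
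$$f(x+y)\ge f(x)+\beta\cdot y-|y|^2/2 .\tag{B.6}$$
Let $Z$ be standard normal. Using (3.3) and (B.6),
$$e^{f(x)}=\mathbb Ep^*(x+Z)\ge e^{f(x)-(\varepsilon+K)/2}\,\mathbb Ee^{\beta\cdot Z-|Z|^2/2}=e^{f(x)-(\varepsilon+K)/2}\,2^{-K/2}e^{|\beta|^2/4}.$$
Therefore $|\nabla f|^2\le2+4K$.

With $v=1/T$, Jensen's inequality, (3.3) and (B.6) also give
$$\phi_v*\log p_v^*\ge\phi_{2v}*\log p^*\ge-\varepsilon/2+\phi_{1+2v}*f\ge-\varepsilon/2+\phi_1*f-Kv .$$
By (3.1), $G^{p^*}_T\ge-\varepsilon-2K/T$.

**Step 2: Bounded derivatives.** Each of the three priors satisfies $p_2\le Cp_v$ for $v\in[1/T,1]$.

- For $p^\flat$, we have $p_2\le1/\varepsilon+1/2\le2p_v$.
- For $p^\dagger$, the definition of $\omega$ gives $\omega_v\ge e^{-1/2}\omega_2$ and $\omega_v\ge\mu_2/C$.
- For $p^*$, the Lipschitz bound on $f$ and (3.3) give $p\ge p_1/C$. The same bound makes $p_{1+v}$ and $p_2$ comparable to $p_1$. Hence $p_v\ge p_{1+v}/C\ge p_2/C$.

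For $v\in[1/T,1]$, each derivative of $\phi_v$ is bounded in absolute value by a multiple of $\phi_2$. It follows that all partial derivatives of $F(t,x)=2\log p_{1/t}(x)$ of orders one to three are bounded by $C$ on $[1,T]\times\mathbb R^K$.

**Step 3: Discretization.** Put $t_k=k/n$, $x_k=\sqrt n\bar Y_k$ and $z_k=x_k-\sqrt n\vartheta$. Then $\mathbb E|z_k|^2\le K$ for $k\ge n$, and
$$d_k:=x_{k+1}-x_k=\frac{\sqrt n(Y_{k+1}-\vartheta)-z_k}{k+1}.$$
Given $\mathcal F_k$, this increment has mean $-z_k/(k+1)$ and second moment matrix $(nI+z_kz_k^\top)/(k+1)^2$.

Expand $F$ to first order in $t$ and second order in $x$. The remainder is at most
$$C\left(n^{-2}+|d_k|/n+|d_k|^2\min\{1,|d_k|\}\right).$$
Its mean is $o(1/n)$ uniformly in $k$, because $n|d_k|^2\le2|Y_{k+1}-\vartheta|^2+2|z_k|^2/n$ and $\mathbb E|d_k|^2=O(1/n)$. By (B.1),
$$\mathbb E[F(t_{k+1},x_{k+1})-F(t_k,x_k)\mid\mathcal F_k]=|\bar Y_k-\vartheta|^2-|\hat\vartheta_k-\vartheta|^2+r_k,\qquad\max_k\mathbb E|r_k|=o(1/n).$$
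Multiply by $1\{N>k\}$, which is $\mathcal F_k$-measurable, and sum over $k$. Uniformly in $N$,
$$\Gamma_N=\mathbb E[F(N/n,x_N)-F(1,x_n)]+o(1).$$
For $p^\flat$, the expression in brackets is at least $-\varepsilon$ on every path. This proves part 2.

For $N=\lfloor nT\rfloor$, the central limit theorem and the bounded second moments show that $z_N$ and $z_n$ converge in 1-Wasserstein distance to $\mathcal N(0,I/T)$ and $\mathcal N(0,I)$. Their laws do not depend on $\vartheta$, and $F$ is uniformly Lipschitz. Part 1 follows from (3.1). ∎
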